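# An order–rate tradeoff for nonparametric learning in robust output regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric output regulation uses a gradient law to learn $n$ unknown coefficients from a time-varying equation $\Theta a+Y=0$. The guaranteed rate is proportional to the excitation level $\epsilon$, a lower bound on $\Theta^\top\Theta$. We determine how far this rate can be improved by smooth time-invariant laws whose states settle in a bounded set independent of $\epsilon$. For piecewise continuous data with bounded condition number, the least order at which the estimate converges and the state forgets its initial value, both at a rate proportional to $\epsilon^{1/k}$, is exactly $(n+1)k-1$. An explicit polynomial law attains this order without knowing $\epsilon$. If only the estimate must converge, $nk$ states are still necessary. For $m$ separated sinusoids with comparable amplitudes of size $A$, the least order of such an estimator with rate $A^{2/k}$ lies between $mk/2$ and $(m+1)k+4m-1$. For minimum-phase plants of relative degree one with a uniformly conditioned Hankel matrix, the new law gives a global regulator whose error is $O(t^{-k/2})$, uniformly down to zero amplitude. Conversely, a smooth regulator of order $q$ that rejects a sinusoid of unknown frequency, with uniformly bounded and globally attracting periodic steady states, has state convergence rate $O(A^{1/(q+2)})$.

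## I. Introduction

A regulator that rejects an exogenous signal must contain a model of the steady-state input [2], [3]. When the exosystem is uncertain, this model can be tuned adaptively [4] or obtained from a stable linear filter and a nonlinear output mapping [5]. Wang, Guay, Chen and Braatz [1] compute the mapping from a Hankel equation in the filter state. Since the Hankel matrix can be singular, they replace its inversion by a smooth gradient law. That law is retained in [6], and the underlying excitation assumption in [6], [7]. The recent adaptive design [8] needs no excitation for asymptotic convergence and uses it for exponential convergence.

Removing the singularity has a cost. The learning rate guaranteed in [1] is proportional to $\epsilon$, and hence to the square of the signal amplitude. Several remedies are known. Least squares with forgetting has a rate independent of $\epsilon$, but its gain grows like $1/\epsilon$ [9]. Excitation normalization [10], built on regressor mixing [11], removes the amplitude dependence above a chosen threshold. Momentum gives a square-root rate on constant quadratic problems when tuned to the smallest eigenvalue [12], and high-order tuners add related dynamics to adaptive laws [13].

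The closest lower bound known to us is due to Arjevani, Shalev-Shwartz and Shamir [14]. For a class of stationary linear iterations with $p$ steps of memory, they prove a bound involving the $p$th root of the condition number. For $p\ge3$ they attain it by an expensive precomputation on the problem matrix. We borrow their observation that consistency constrains a value of the characteristic polynomial. Our laws may be nonlinear, the data vary in time, and the excitation level is unknown.

Motivated by these works, we ask what rate can be obtained without singularities or unbounded states. For uniformly conditioned data, the gradient law has the best exponent for its order. Every positive exponent is attainable at a higher order, and exponent zero is not attainable. We find the exact order for exponent $1/k$ when the whole state must converge.

Section II formulates the problem, and Section III proves the exact tradeoff. Section IV treats frequency estimators and regulators, where the bounds agree up to constant factors in the order. Section V gives an example, and Section VI concludes.

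**Notation:** $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_F$ is the Frobenius norm. Smooth means $C^\infty$ on the whole Euclidean space. The positive constants $c,C$ may change from line to line.

## II. Problem Formulation and Objectives

### A. System models and problem formulation

As in [1], consider
$$\dot z=f(z,y,\mu),\quad \dot y=g(z,y,\mu)+b(z,y,\mu)u,\quad e=y-h(v,w),\quad \dot v=S(\sigma)v. \tag{1}$$
All functions are smooth, $0<\underline b\le b\le\bar b$, and $\mu=\mathrm{col}(v,w,\sigma)$ lies in a known compact invariant set $\mathbb D$.

**Problem 1.** Find an error-feedback regulator such that, for every $\mu(0)\in\mathbb D$ and every initial plant state, the closed-loop solution is bounded and $e(t)\to0$.

### B. Standard assumptions

**Assumption 1.** There are smooth functions $z^\star(\mu)$ and $\mathbf u(\mu)$ such that $z=z^\star$, $y=h$, $u=\mathbf u$ solve (1).

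**Assumption 2.** With $\bar z=z-z^\star$, there is a smooth, proper, positive definite $V(\bar z)$, with positive definite Hessian at zero, such that $\dot V\le-\alpha_z(\|\bar z\|)+\gamma_z(e)$. Here $\alpha_z\in\mathcal K_\infty$ dominates a positive quadratic near zero, and $\gamma_z$ is smooth and positive definite.

**Assumption 3.** Along the exosystem, $\mathbf u^{(n)}+\sum_{i=1}^na_i\mathbf u^{(i-1)}=0$, where $a=a(\sigma)$ lies in a known bounded set.

These are the conditions of [1], with $V$ also required to be smooth and locally quadratic. Assumption 3 covers its polynomial steady-state generators.

The internal model is
$$\dot\eta=M\eta+Nu,\qquad \eta\in\mathbb R^{2n}, \tag{2}$$
with $(M,N)$ in companion form and $M$ Hurwitz. Let $\eta^\star$ be its bounded solution on $\mathbb R$ for $u=\mathbf u$. Define $\Theta(\eta)=[\eta_{i+j-1}]_{i,j=1}^n$ and $Y(\eta)=\mathrm{col}(\eta_{n+1},\dots,\eta_{2n})$.

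The entries of $\eta^\star$ are the successive derivatives of $\eta_1^\star$, which satisfies the equation in Assumption 3. Hence, as in [1, Lemma 3],
$$\Theta(\eta^\star)a+Y(\eta^\star)=0,\qquad \mathbf u=\chi(\eta^\star,a), \tag{3}$$
where $\chi$ is known, linear in $\eta$ and polynomial in $a$.

**Assumption 4.** There is $\kappa_0>0$ such that every exosystem trajectory satisfies $\Theta(\eta^\star)^\top\Theta(\eta^\star)\ge\kappa_0A^2I$ at all times, where $A=\sup_t\|\eta^\star(t)\|$.

**Remark 1.** The excitation condition of [1] implies Assumption 4, by its Lemma 2 and compactness. Assumption 4 also permits arbitrarily small $A$, including $A=0$. If $\eta_1^\star=\sum_{i=1}^nc_i\mathrm e^{\imath\omega_it}$, then
$$\Theta(\eta^\star)=\mathcal V\,\mathrm{diag}(c_i\mathrm e^{\imath\omega_it})\,\mathcal V^\top, \tag{4}$$
where $\mathcal V$ is the Vandermonde matrix of the $\imath\omega_i$. Thus the assumption holds for bounded, separated frequencies with comparable amplitudes.

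### C. Learning laws and their exponents

Fix $\Lambda\ge1$. *Data of level* $\epsilon\in(0,1]$ are piecewise continuous signals $\Theta(t)\in\mathbb R^{n\times n}$ and $Y(t)\in\mathbb R^n$ such that
$$\epsilon I\le\Theta^\top\Theta\le\Lambda\epsilon I,\qquad \Theta a+Y=0$$
for a constant $a$ with $\|a\|\le1$. A *learning law of order* $q$ is a system
$$\dot\zeta=F(\zeta,\Theta,Y),\qquad \hat a=H(\zeta),\qquad \zeta\in\mathbb R^q,$$
with smooth $F,H$ and a nonempty open convex set $\mathcal Z$ of admissible initial states.

**Definition 1.** A law has *exponent* $\alpha\ge0$ if there are $c>0$ and a bounded set $\mathcal B$ with the following property. For each $\epsilon$ there is a compact set $\mathcal K_\epsilon\subset\mathcal Z\cap\mathcal B$ such that, for each compact $\mathcal C\subset\mathcal Z$:

1. solutions from $\mathcal C$ stay in a compact subset of $\mathcal Z$, and lie in $\mathcal K_\epsilon$ after a finite time;
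2. they satisfy $\|\hat a(t)-a\|\le C\mathrm e^{-c\epsilon^\alpha t}$.

The exponent is *strict* if, in addition, any two such solutions with the same data satisfy $\|\zeta(t)-\zeta'(t)\|\le C\mathrm e^{-c\epsilon^\alpha t}$. The compact subset, the time and $C$ may depend on $\epsilon$ and $\mathcal C$, but not on the particular data.

Smoothness excludes division by the excitation, and $\mathcal B$ excludes covariance windup. Strictness requires the whole state to converge, as in the stability theorem of [1].

### D. Objectives

**Objective 1.** Find the least order of a law with strict exponent $1/k$, for each integer $k\ge1$.

**Objective 2.** Obtain corresponding bounds for frequency estimation and for Problem 1, without prescribing the architecture.

## III. An Order–Rate Tradeoff for Nonparametric Learning

### A. A polynomial learning law

In this subsection $\Theta$ may be rectangular. Let $\mathrm{sat}$ be a smooth nonexpansive map that fixes every admissible $a$. The identity is allowed. With $x_j\in\mathbb R$ and $p_j\in\mathbb R^n$, consider
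$$\begin{aligned}
\dot x_j&=x_{j+1}-x_1x_j, &&1\le j\le k-1,\\
\dot p_j&=p_{j+1}-x_1p_j, &&0\le j\le k-1,\qquad \hat a=p_0,
\end{aligned}\tag{5}$$
where $x_0=1$ and
$$x_k=s:=\|\Theta\|_F^2+\|Y\|^2,\qquad p_k=s\,\mathrm{sat}(\hat a)-\Theta^\top\big(\Theta\,\mathrm{sat}(\hat a)+Y\big).$$
The order is $(n+1)k-1$, and we take $\mathcal Z=\{x_1>0,\dots,x_{k-1}>0\}$. If $\mathrm{sat}$ is the identity, the law is polynomial. For $k=1$ it then reduces to the law $\dot{\hat a}=-\Theta^\top(\Theta\hat a+Y)$ of [1].

The classical Riccati substitution $\psi=\exp\int_0^tx_1$, together with $\varphi=\psi(\hat a-a)$, gives $\psi^{(j)}=\psi x_j$ and $\varphi^{(j)}=\psi(p_j-x_ja)$. In particular,
$$\psi^{(k)}=s\psi,\qquad \varphi^{(k)}=\psi\big[(sI-\Theta^\top\Theta)(\mathrm{sat}(\hat a)-a)-\Theta^\top(\Theta a+Y)\big]. \tag{6}$$
The first equation is linear, and $\psi,\dots,\psi^{(k-1)}$ are positive and nondecreasing. The $p$-equation is globally Lipschitz in $p$. Thus solutions exist for all time and remain in $\mathcal Z$. Put
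$$R(t)=\max_{0\le j<k}\|p_j(t)/x_j(t)-a\|.$$

**Property 1.** For any bounded data, $x$ is bounded. If $\mathrm{sat}$ is bounded, so are $p$ and $R$. The bounds are uniform over compact sets of initial states and over data with a common bound.

*Proof.* For $t\ge1$, expand $\psi$ at $t$ and evaluate at $t-i/k$, $0\le i<k$. This gives a fixed nonsingular Vandermonde system for the numbers $\psi^{(j)}(t)/j!$. Its right side is at most $C(1+\sup s)\psi(t)$, which bounds $x_j(t)$. On $[0,1]$, use (6).

For bounded $\mathrm{sat}$ we have $\|p_k\|\le R_*s$ for every $R_*\ge1+\sup\|\mathrm{sat}\|$. Choose $R_*$ so that also $\|p_j(0)\|\le R_*x_j(0)$ for $j<k$. Since $(\psi p_j)'=\psi p_{j+1}$ and $(\psi x_j)'=\psi x_{j+1}$, downward induction gives $\|p_j\|\le R_*x_j$ at all times. ∎

Write $|f|_t=\sup_{0\le\tau\le t}\mathrm e^{\lambda\tau}\|f(\tau)\|$ and $r=\epsilon^{1/k}$.

**Lemma 1.** Suppose $s\ge\epsilon>0$ and $\Theta^\top\Theta\ge\kappa sI$ at all times, where $0<\kappa\le1$. Let $\delta=(\Theta a+Y)/\sqrt s$. If $0\le\lambda\le\kappa r/(2k(k+1))$, then
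$$|\hat a-a|_t\le\max\{2R(0),\,(2/\kappa)|\delta|_t\}. \tag{7}$$

*Proof.* Let $\mathcal I$ denote integration from zero, and let $\psi_0$ be the Taylor polynomial of $\psi$ of degree $k-1$ at zero. Then $\psi=\psi_0+\mathcal I^k(s\psi)$, so $r^k\mathcal I^k\psi\le\psi$.

Split $\mathcal I\psi(t)$ at $\max\{0,t-k/r\}$. The recent part is at most $k\psi(t)/r$. On the remaining part, $(t-\tau)^{k-1}/(k-1)!\ge r^{1-k}$, so that part is at most $r^{k-1}\mathcal I^k\psi(t)\le\psi(t)/r$. Therefore $\mathcal I\psi\le T\psi$ with $T=(k+1)/r$. Iterating, and using $k\lambda T\le\kappa/2$, gives
$$\sum_{i\ge0}\binom{k-1+i}{i}\lambda^i\mathcal I^i\psi\le(1-\lambda T)^{-k}\psi\le\frac{\psi}{1-\kappa/2}.$$

Insert $\psi=\psi_0+\mathcal I^k(s\psi)$ on the left. Each monomial $t^j$ with $j<k$ contributes at least $t^j\mathrm e^{\lambda t}$, because $\binom{k-1+i}{i}\ge\binom{j+i}{i}$. The integral kernels sum exactly to an exponential. Thus
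$$\mathrm e^{\lambda t}\psi_0(t)+\int_0^t\frac{(t-\tau)^{k-1}}{(k-1)!}\mathrm e^{\lambda(t-\tau)}s(\tau)\psi(\tau)\,d\tau\le\frac{\psi(t)}{1-\kappa/2}. \tag{8}$$

The corresponding Taylor polynomial of $\varphi$ has norm at most $R(0)\psi_0$. By (6),
$$\|\varphi^{(k)}\|\le s\psi\big[(1-\kappa)\|\hat a-a\|+\|\delta\|\big].$$
Taylor's formula for $\varphi$ and (8) now yield
$$(1-\kappa/2)|\hat a-a|_t\le\max\{R(0),\,(1-\kappa)|\hat a-a|_t+|\delta|_t\}.$$
Either case of the maximum implies (7). ∎

**Lemma 2.** Suppose in addition that $s\le\Lambda_0\epsilon$. There are $c,C>0$, depending only on $k,\kappa,\Lambda_0$, such that for $0\le\lambda\le cr$:

1. $cr^j\le x_j(t)\le Cr^j$ for $t\ge1/r$ and $1\le j\le k$;
2. if $x'$ is driven by $s'\in[\epsilon,\Lambda_0\epsilon]$ with $s-s'=O(\mathrm e^{-\lambda t})$, then $x-x'=O(\mathrm e^{-\lambda t})$;
3. if $\delta=O(\mathrm e^{-\lambda t})$, then $p_j-x_ja=O(\mathrm e^{-\lambda t})$.

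For fixed $\epsilon$, the implied constants are uniform over compact sets of initial states and over data with common bounds.

*Proof.* The vector $X=(r^{-j}\psi^{(j)})_{j=0}^{k-1}$ satisfies $\dot X=r\mathcal A(t)X$. Here $\mathcal A$ is the cyclic shift matrix with its corner entry replaced by $s/\epsilon\in[1,\Lambda_0]$. By comparison with the two constant extreme cases, every transition matrix over a time $1/r$ has entries in a fixed interval $[c,C]$. Since $X_j/X_0=x_j/r^j$, part 1 follows.

Let $D=\max_j\log(X_j/X_j')-\min_j\log(X_j/X_j')$ be Hilbert's projective distance. Birkhoff's theorem [15] states that a matrix with entries in $[c,C]$ contracts $D$ by a factor $\vartheta<1$ depending only on $C/c$. The transition matrices for $s$ and $s'$ differ by at most $C\sup|s-s'|/\epsilon$. Hence
$$D(t+1/r)\le\vartheta D(t)+C\epsilon^{-1}\sup_{[t,t+1/r]}|s-s'|.$$
Also $|\log(x_j/x_j')|\le D$. This proves part 2 when $\mathrm e^{-\lambda/r}>\vartheta$.

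Finally, $\tilde p_j=p_j-x_ja$ satisfies $\dot{\tilde p}_j=-x_1\tilde p_j+\tilde p_{j+1}$. Lemma 1 and (6) give $\tilde p_k=O(\mathrm e^{-\lambda t})$. By part 1, we can require $2\lambda\le x_1$ for $t\ge1/r$. Downward induction proves part 3. ∎

### B. The least order of a learning law

We use the following consequence of Browder's theorem [16]. *A continuous self-map of an open convex subset of $\mathbb R^q$ has a fixed point if some compact subset contains all sufficiently high iterates of each compact subset.*

The next lemma transfers a convergence estimate to the linearization, without assuming that the fixed point is stable. Its proof is in Appendix A.

**Lemma 3.** Let $\mathcal P$ and $E$ be $C^1$ maps with $\mathcal P(0)=0$, and let $0<\varrho<1$. Suppose $\|E(\mathcal P^\ell(\xi))\|\le C\varrho^\ell$ for all $\ell\ge0$ and all $\xi$ near zero. Then $DE(0)$ vanishes on the generalized eigenspaces of $D\mathcal P(0)$ for eigenvalues of modulus greater than $\varrho$. In particular, $DE(0)D\mathcal P(0)^\ell\to0$ exponentially.

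**Lemma 4.** Let $L\in\mathbb R^{q\times q}$, $G\in\mathbb R^{n\times q}$ and $B_0,B_1\in\mathbb R^{q\times n}$. Define $\xi_0=0$ and $\xi_{\ell+1}=L\xi_\ell+B_0+\ell B_1$. Suppose $G$ vanishes on the generalized eigenspaces of $L$ for eigenvalues of modulus greater than $\varrho\in(0,1)$, and $G\xi_\ell\to W$ exponentially. Then
$$(1-\varrho)^q|\det W|\le(2+\|L\|+\|G\|)^q(\|B_0\|+\|B_1\|)^n.$$

*Proof.* Compress the system to the orthogonal complement of the unobservable subspace of $(G,L)$. This preserves $G\xi_\ell$ and increases neither the dimension nor any norm. We may therefore assume that $L$ has spectral radius at most $\varrho$.

Put $B(\varsigma)=(\varsigma-1)B_0+B_1$. The generating function $\sum_\ell G\xi_\ell\varsigma^{-\ell-1}$ equals $G(\varsigma I-L)^{-1}B(\varsigma)/(\varsigma-1)^2$. It also equals $W/(\varsigma-1)$ plus a function analytic near $1$. Consequently,
$$\det\begin{bmatrix}\varsigma I-L&B(\varsigma)\\-G&0\end{bmatrix}=\det(I-L)\det W\,(\varsigma-1)^n+O\big((\varsigma-1)^{n+1}\big).$$
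Bound this polynomial on $|\varsigma-1|=1$ by Hadamard's inequality. Cauchy's coefficient estimate and $|\det(I-L)|\ge(1-\varrho)^q$ finish the proof. ∎

**Theorem 1.** Fix $n\ge1$ and $\Lambda\ge1$.

1. Every learning law of order $q$ with exponent $\alpha$ satisfies $\alpha\ge n/q$.
2. If the exponent is strict, then $\alpha\ge(n+1)/(q+1)$.
3. The law (5) has strict exponent $1/k$.

Hence the least order of a law with strict exponent $1/k$ is exactly $(n+1)k-1$.

*Proof.* For part 3, data of level $\epsilon$ satisfy $\delta=0$ and $\epsilon\le s\le(n+1)\Lambda\epsilon$. Lemmas 1 and 2 apply with $\kappa=1/((n+1)\Lambda)$. They verify Definition 1 with
$$\mathcal K_\epsilon=\{cr^j\le x_j\le Cr^j,\ \|p_j\|\le2x_j\}.$$
These sets have a common bound because $r\le1$.

For the lower bounds, let $\Theta$ alternate between $\sqrt\epsilon I$ and $-\sqrt\epsilon I$ on intervals of equal length. As that length tends to zero, solutions converge on bounded time intervals to those of
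$$\dot\zeta=\bar F(\zeta,a,\epsilon):=\tfrac12\big[F(\zeta,\sqrt\epsilon I,-\sqrt\epsilon a)+F(\zeta,-\sqrt\epsilon I,\sqrt\epsilon a)\big].$$
The estimates in Definition 1 are uniform in the data, so they pass to this system. The function $\bar F$ is smooth and even in $\sqrt\epsilon$, and it is independent of $a$ at $\epsilon=0$. Thus, on bounded sets,
$$\partial_a\bar F=O(\epsilon),\qquad \epsilon\,\partial_\epsilon\bar F=O(\epsilon),\qquad \partial_\zeta\bar F=\partial_\zeta F(\zeta,0,0)+O(\epsilon). \tag{9}$$
Let $P(\zeta,a)$ be the time-one map. Browder's theorem gives a fixed point $\zeta^\star(a,\epsilon)$, whose orbit lies in $\mathcal K_\epsilon$. Put $\lambda=c\epsilon^\alpha$ and $G=DH(\zeta^\star)$.

*Part 1.* Apply Lemma 3 at $(\zeta^\star,0)$ to the map $(\zeta,a)\mapsto(P(\zeta,a),a)$, with $E=H(\zeta)-a$ and $\varrho=\mathrm e^{-\lambda}$. This verifies the hypotheses of Lemma 4 for
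$$L=\partial_\zeta P,\qquad B_0=\partial_aP,\qquad B_1=0,\qquad W=I.$$
The orbit lies in $\mathcal B$, so $L$ and $G$ are bounded uniformly in $\epsilon$, and $B_0=O(\epsilon)$ by (9). Therefore $(1-\mathrm e^{-\lambda})^q\le C\epsilon^n$. Letting $\epsilon\to0$ gives $\alpha q\ge n$.

*Part 2.* By strictness, the periodic solution through $\zeta^\star$ coincides with all its time shifts. It is therefore an equilibrium, and it is the only one in $\mathcal Z$. Lemma 3 with $E=\zeta-\zeta^\star$ shows that every eigenvalue of $J=\partial_\zeta\bar F(\zeta^\star,a,\epsilon)$ has real part at most $-\lambda$. By uniqueness and the implicit function theorem, $\zeta^\star$ is smooth for $\|a\|<1$ and $0<\epsilon<1$.

Set $a=0$, $d=\epsilon\,\partial_\epsilon\zeta^\star$ and $Z=[\partial_a\zeta^\star\ \ d]$. Differentiating $H(\zeta^\star)=a$ and $\bar F=0$ gives
$$GZ=[I\ \ 0],\qquad JZ=O(\epsilon).$$
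In particular, $q\ge n$. If $d\ne0$, let $G'=\mathrm{col}(G,d^\top/\|d\|)$, so that $\det(G'Z)=\|d\|$. Hadamard's inequality gives
$$\|d\|\,|\det J|=\left|\det\begin{bmatrix}J&JZ\\G'&0\end{bmatrix}\right|\le C\epsilon^{n+1}.$$
Since $|\det J|\ge\lambda^q$, in all cases $\|d\|\le C\epsilon^\beta$ with $\beta=n+1-\alpha q$.

Suppose $\alpha<(n+1)/(q+1)$. Then $\alpha<1$ and $\alpha<\beta$. Integration in $\epsilon$ gives $\zeta^\star=\zeta_0+O(\epsilon^\beta)$ for some $\zeta_0$. By (9),
$$J=J_0+o(\epsilon^\alpha),\qquad J_0=\partial_\zeta F(\zeta_0,0,0).$$
The matrix $J_0$ is singular, because the first column of $Z$ has norm at least $1/\|G\|$ and $JZ\to0$.

Choose a circle about zero that separates zero from the other eigenvalues of $J_0$. The sum of the eigenvalues of $J$ inside it is
$$\frac1{2\pi\imath}\oint\varsigma\,\mathrm{tr}(\varsigma I-J)^{-1}d\varsigma .$$
This function is analytic near $J_0$ and vanishes there, so the sum is $o(\epsilon^\alpha)$. But the sum is nonempty and has real part at most $-c\epsilon^\alpha$, a contradiction. ∎

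**Remark 2.** The extra $k-1$ states have a direct role. The slow eigenvalues must move with the unknown $\epsilon$, so the law must learn its own damping as well as $a$.

**Remark 3.** Arbitrarily small exponents for the estimate remain possible without a bounded condition number. If $\epsilon I\le\Theta^\top\Theta\le I$, feed (5) with the mixed data $(\det\Theta)I$ and $(\mathrm{adj}\,\Theta)Y$ of [11]. Lemma 1 applies with level $\epsilon^n$ and $\kappa=1/(n+1)$, giving the rate $c\epsilon^{n/k}$. We do not claim that this order is minimal.

## IV. The Tradeoff in Frequency Estimation and Output Regulation

The lower bound in Theorem 1 uses rapidly switching data. We now show that the limitation persists for pure sinusoids.

### A. Estimation of multi-tone sinusoidal signals

Let $\Omega$ be a nonempty bounded open set with closure in $\{0<\omega_1<\dots<\omega_m\}$. Signals of level $A\in(0,1]$ are
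$$y_0=\sum_{j=1}^mA_j\sin(\omega_jt+\phi_j),\qquad \omega\in\Omega,\quad A/\Lambda\le A_j\le A.$$
As in [1], [17], the target is the vector $a(\omega)\in\mathbb R^m$ of nonleading coefficients of $\prod_j(\varsigma^2+\omega_j^2)$, viewed as a polynomial in $\varsigma^2$. An *estimator* is any smooth system $\dot\zeta=F(\zeta,y_0)$, $\hat a=H(\zeta)$, with an open convex set of initial states. Its exponent is given by Definition 1, with $A$ in place of $\epsilon$.

**Theorem 2.** Every estimator of order $q$ with exponent $\alpha$ satisfies $\alpha\ge m/q$. For each $k\ge1$, there is a polynomial estimator of order $(m+1)k+4m-1$ with strict exponent $2/k$.

*Proof.* Fix $\omega^\circ\in\Omega$ with rational entries and a common period $T_0$. Set all $A_j=A$, and let $P(\zeta,\phi,\omega)$ be the time-$T_0$ map. Browder's theorem gives a fixed point $\zeta^\star$ of $P(\cdot,0,\omega^\circ)$ whose orbit lies in $\mathcal B$. The sampled dynamics are
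$$(\zeta,\phi,\omega)\mapsto\big(P(\zeta,\phi,\omega),\ \phi+T_0(\omega-\omega^\circ),\ \omega\big).$$
Apply Lemma 3 at $(\zeta^\star,0,\omega^\circ)$, with $E=H(\zeta)-a(\omega)$ and $\varrho=\mathrm e^{-cA^\alpha T_0}$. Linearizing in the direction of $\omega$ verifies Lemma 4 with
$$L=\partial_\zeta P,\quad G=DH(\zeta^\star),\quad B_0=\partial_\omega P,\quad B_1=T_0\partial_\phi P,\quad W=Da(\omega^\circ).$$
The matrix $W$ is nonsingular because the frequencies are positive and distinct. The matrices $L,G$ are bounded, and $B_0,B_1=O(A)$. Hence $(1-\varrho)^q\le CA^m$, which gives $\alpha q\ge m$.

For the construction, drive (2) by $y_0$ with $n=2m$. Feed (5), with $\mathrm{sat}$ the identity, by $Y(\eta)$ and the $m$ odd-numbered columns of $\Theta(\eta)$. The other coefficients in (3) are zero.

The filter error decays at a rate $\nu>0$ independent of $A$. By (4), after a finite time the hypotheses of Lemmas 1 and 2 hold with $\epsilon=cA^2$ and with $\kappa,\Lambda_0$ independent of $A$. Both $\delta$ and the difference between the signals $s$ of two solutions are $O(\mathrm e^{-\nu t})$. The lemmas give settling and the strict rate $cA^{2/k}$, as in Theorem 1. ∎

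### B. Nonlinear robust output regulation

Choose $\mathrm{sat}$ bounded, drive (5) by $\Theta(\eta)$ and $Y(\eta)$, and apply
$$u=-K\rho(e)e+\chi\big(\eta,\mathrm{sat}(\hat a)\big). \tag{10}$$
Define
$$\bar\eta=\eta-\eta^\star-N\int_0^e\frac{d\tau}{b(z,h+\tau,\mu)},\qquad \xi=\mathrm{col}(\bar z,\bar\eta,e),\qquad d=A\|\mathrm{sat}(\hat a)-a\|.$$
The following property is proved in Appendix B.

**Property 2.** Under Assumptions 1–3, there are a smooth $\rho\ge1$, a constant $C_0$ and a proper function $U(\xi)$, comparable to $\|\xi\|^2$ on bounded sets, such that for every $K\ge1$,
$$\dot U\le-\|\xi\|^2+C_0d^2/K.$$

**Theorem 3.** Under Assumptions 1–4, for each $k\ge1$ there are $K_0,c,\nu>0$ such that the regulator (2), (5), (10) solves Problem 1 for every $K\ge K_0$ and every initial state with $x_1,\dots,x_{k-1}>0$. For each compact set of such initial states,
$$|e(t)|\le C\big(\mathrm e^{-\nu t}+A\mathrm e^{-cA^{2/k}t}\big)\le C'(1+t)^{-k/2}, \tag{11}$$
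with $C,C'$ independent of $\mu(0)\in\mathbb D$. If $A>0$, any two solutions with the same $\mu(0)$ approach each other at the rate $cA^{2/k}$, uniformly on compact sets of initial states.

*Proof.* Constants denoted by $C_0$ are independent of $K$, $A$ and the initial state. We have $d\le C_0A$, and $A$ is bounded. By Properties 1 and 2, for large $K$ all solutions are bounded and lie in $\{U\le1\}$ after a time $t_0$ that is uniform on compact sets.

In this set, $\dot U\le-4\nu U+C_0d^2/K$ for some $\nu>0$. Hence, for $t\ge t'\ge t_0$,
$$\|\xi(t)\|\le C_0\mathrm e^{-2\nu(t-t')}\|\xi(t')\|+C_0K^{-1/2}\sup_{t'\le\tau\le t}\mathrm e^{-\nu(t-\tau)}d(\tau). \tag{12}$$
This proves (11) when $A=0$. Otherwise, $\|\xi\|\le C_0A/\sqrt K$ from the time
$$t_1=t_0+(2\nu)^{-1}\max\{0,\log(\sqrt K/A)\}$$
onward.

Since $\|\eta-\eta^\star\|\le C_0\|\xi\|$, Assumption 4 shows that for large $K$ the hypotheses of Lemmas 1 and 2 hold from $t_1$. We can take $\epsilon=\kappa_0A^2/4$ and fixed $\kappa,\Lambda_0$. Moreover, (3) gives $\|\delta\|\le C_0\|\xi\|/A$.

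Choose $\lambda=cA^{2/k}\le\nu$, and start the weighted norms at $t_1$. Then (12) and (7) give
$$|\xi|_t\le C_0AK^{-1/2}(1+|\hat a-a|_t),\qquad |\hat a-a|_t\le2R(t_1)+C_0|\xi|_t/A.$$
For large $K$, these inequalities bound $|\xi|_t/A$ by $C_0(1+R(t_1))$. Property 1 bounds $R(t_1)$ uniformly in $A$. The product $\lambda t_1$ is also bounded uniformly in $A$.

This proves the first inequality in (11) for $t\ge t_1$. For earlier times, use (12), the boundedness of $\xi$ and the bound on $\lambda t_1$. Maximizing over $A$ gives the second inequality. The last assertion follows from the decay of $\xi$ and Lemma 2. ∎

For the converse, consider the plant and a general smooth regulator of order $q$,
$$\dot e=u-A\sin\omega t,\qquad \dot\zeta=F(\zeta,e),\qquad u=H(\zeta,e), \tag{13}$$
where $0<A\le1$ and $1\le\omega\le2$.

**Theorem 4.** Let $\mathcal Z\subseteq\mathbb R^q$ be open and $\mathcal B$ bounded. Suppose that for every $A,\omega$, system (13) has a $2\pi/\omega$-periodic solution with $e\equiv0$ and $\zeta\in\mathcal Z\cap\mathcal B$. Suppose solutions from $\mathbb R\times\mathcal Z$ approach it at an exponential rate $\lambda(A)>0$, uniformly on compact sets of initial states. Then
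$$\lambda(A)=O\big(A^{1/(q+2)}\big)\qquad(A\to0).$$

*Proof.* Replace $\lambda$ by $\min\{1,\lambda\}$. By Lemma 3, the Floquet multipliers have modulus at most $\mathrm e^{-2\pi\lambda/\omega}$. The Jacobians along the periodic solutions are uniformly bounded. Taking powers of the Schur form of the $(q+1)$-dimensional monodromy matrix bounds the transition matrix:
$$\|\Phi(t,\tau)\|\le C(1+t-\tau)^q\mathrm e^{-\lambda(t-\tau)}.$$

Write the periodic solution as $X(\theta,\omega)$, with $\theta=\omega t$. It is smooth in $\omega$, by uniqueness and the implicit function theorem. Let $\mathbf e_1$ be the direction of $e$. The periodic functions $X_\theta$ and $X_\omega$ solve the variational equation with inputs $-A\mathbf e_1\cos\omega t$ and $-X_\theta$, respectively. Therefore
$$X_\theta=-A\int_{-\infty}^t\Phi(t,\tau)\mathbf e_1\cos\omega\tau\,d\tau,\qquad X_\omega=A\int_{-\infty}^t(t-\tau)\Phi(t,\tau)\mathbf e_1\cos\omega\tau\,d\tau.$$
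Both are bounded by $CA\lambda^{-q-2}$.

If the conclusion fails, this bound tends to zero along a sequence $A\to0$. Along a subsequence, $X$ then converges uniformly in $(\theta,\omega)$ to a single point $(0,\zeta_0)$.

Fix $\omega$. On the periodic solution, $\dot\zeta=F(\zeta,0)$ and $H(\zeta,0)=A\sin\omega t$, so $\zeta$ is nonconstant. The function $\dot\zeta/\max\|\dot\zeta\|$ has zero mean and solves $\dot\xi=\partial_\zeta F(\zeta,0)\xi$. By the Arzelà–Ascoli theorem, we obtain a nonzero, zero-mean, $2\pi/\omega$-periodic solution of $\dot\xi=\partial_\zeta F(\zeta_0,0)\xi$.

Its Fourier series shows that $\partial_\zeta F(\zeta_0,0)$ has an eigenvalue $\imath j\omega$ for some nonzero integer $j$. A fixed matrix has this property for only countably many $\omega$. It cannot have it for all $\omega\in[1,2]$. ∎

**Corollary 1.** Among regulators satisfying the hypotheses of Theorem 4, the least order giving a rate $cA^{2/k}$ lies between $k/2-2$ and $3k+3$.

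*Proof.* The lower bound is Theorem 4. For the upper bound, apply Theorem 3 with $n=2$. The periodic solution has $\eta=\eta^\star$ and $p_j=x_ja$, where $x$ is determined by the Perron vector of the positive monodromy matrix in the proof of Lemma 2. Part 1 of that lemma bounds it uniformly in $A$ and $\omega$. ∎

## V. An Analytical Example

Take $n=1$, $\Theta=\sqrt\epsilon$, $a=0$ and $\mathrm{sat}$ the identity. Start all states other than $\hat a$ at zero, where (6) remains valid. Then $p_k=0$ and $\hat a(t)=\hat a(0)/\psi(t)$. For $\epsilon=10^{-8}$, the closed-form solutions give:

| $k$ | Order | $\hat a(t)/\hat a(0)$ | Time to reach $10^{-3}$ |
|---|---|---|---|
| 1 (law of [1]) | 1 | $\mathrm e^{-\epsilon t}$ | $6.9\times10^8$ |
| 2 | 3 | $1/\cosh(\epsilon^{1/2}t)$ | $7.6\times10^4$ |
| 4 | 7 | $2/[\cosh(\epsilon^{1/4}t)+\cos(\epsilon^{1/4}t)]$ | $8.3\times10^2$ |

All three laws have unit coefficients, and none is given $\epsilon$.

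## VI. Conclusion

For uniformly conditioned data, smooth learning without windup at strict rate $\epsilon^{1/k}$ takes exactly $(n+1)k-1$ states. The gradient law of [1] is the first member of an optimal family. Within the classes studied here, frequency estimation and regulation also require an order proportional to $k$, and neither admits an amplitude-independent rate. The exact constants for sinusoidal data and the exact order for ill-conditioned data remain open.

## VII. Appendix

### A. Proof of Lemma 3

We use the Lyapunov–Perron construction of the pseudo-unstable manifold; see [18]. Put $L=D\mathcal P(0)$. Choose $\vartheta\in(\varrho,1)$ so that no eigenvalue has modulus in $(\varrho,\vartheta]$. Let $\Pi_+$ be the spectral projection for moduli greater than $\vartheta$, and let $\Pi_-=I-\Pi_+$.

Cut off $\mathcal P-L$ to obtain a map $Q$ with a small global Lipschitz constant that agrees with $\mathcal P-L$ near zero. For $\xi^+\in\mathrm{ran}\,\Pi_+$, the equations
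$$\xi_{-\ell}=L^{-\ell}\xi^+-\sum_{i=1}^{\ell}L^{i-\ell-1}\Pi_+Q(\xi_{-i})+\sum_{i>\ell}L^{i-\ell-1}\Pi_-Q(\xi_{-i}),\qquad \ell\ge0,$$
define a contraction in the norm $\sup_\ell\vartheta^\ell\|\xi_{-\ell}\|$. Their solution is a backward orbit of $L+Q$ with $\|\xi_{-\ell}\|\le C\vartheta^{-\ell}\|\xi^+\|$. Since $Q(\xi)=o(\|\xi\|)$, dominated convergence gives $\xi_0=\xi^++o(\|\xi^+\|)$.

Fix a ball on which the cutoff is inactive and the hypothesis holds. Take the largest $\ell$ for which $C\vartheta^{-\ell}\|\xi^+\|$ does not exceed its radius. Then $\xi_0=\mathcal P^\ell(\xi_{-\ell})$, so
$$\|E(\xi_0)\|\le C\varrho^\ell=o(\vartheta^\ell)=o(\|\xi^+\|).$$
Since $E(0)=0$, it follows that $DE(0)\Pi_+=0$. ∎

### B. Proof of Property 2

Let $\beta(z,e,\mu)$ be the integral in the definition of $\bar\eta$, so that $|\beta|\le|e|/\underline b$. Put $\bar g=\mathbf u+(g-\dot h)/b$. Then
$$\dot e=b(u-\mathbf u+\bar g),\qquad \dot{\bar\eta}=M\bar\eta+\bar p,\qquad \bar p=MN\beta-N\big(\bar g+\partial_z\beta\,f+\partial_v\beta\,S(\sigma)v\big).$$
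Both $\bar g$ and $\bar p$ are smooth in $(\bar z,e,\mu)$ and vanish at $(\bar z,e)=0$. Let $P>0$ solve $PM+M^\top P=-3I$. By [3, Lemma 7.8], there are smooth positive $\gamma_1,\gamma_2$ with
$$\|P\bar p\|^2+\bar g^2\le\gamma_1(\bar z)\|\bar z\|^2+\gamma_2(e)e^2.$$
Under Assumption 2, the change of supply rates [19] gives $\tilde V=\int_0^V\vartheta(\tau)d\tau$, with $\vartheta$ smooth, positive and nondecreasing, such that
$$\dot{\tilde V}\le-(1+\gamma_1(\bar z))\|\bar z\|^2+\gamma_3(e)e^2$$
for a smooth positive $\gamma_3$.

By (3) and the boundedness of $\mathrm{sat}$, we have $|\chi(\eta,\mathrm{sat}(\hat a))-\mathbf u|\le C_0(\|\bar\eta\|+|e|+d)$. For $\rho\ge1$, Young's inequality gives
$$2e\dot e\le-\underline bK\rho e^2+C_0e^2+\|\bar\eta\|^2+\bar g^2+C_0d^2/K,\qquad \tfrac{d}{dt}\bar\eta^\top P\bar\eta\le-2\|\bar\eta\|^2+\|P\bar p\|^2.$$
Take $U=\tilde V+\bar\eta^\top P\bar\eta+e^2$, and choose $\rho\ge1$ with $\underline b\rho\ge1+C_0+\gamma_2+\gamma_3$. Adding the inequalities proves the claim. ∎
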